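# A short proof of the iteration bound for the Mizuno–Todd–Ye predictor-corrector algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mizuno, Todd and Ye proved that their predictor-corrector algorithm for linear programming, started at a strictly feasible pair near the central path, reduces the duality gap from $2^t$ to $2^{-t}$ in $O(\sqrt n\,t)$ iterations. We prove this theorem, for the same algorithm and neighborhoods, from the sum and product of two numbers in each coordinate. The proof uses no scaled directions, no projections, and no continuity argument for positivity. It guarantees a predictor step of at least $1/(1+\sqrt n)$, which is asymptotically best possible for a single step. We also recover their bound for wider neighborhoods and give a short proof of their estimate for the second-order term under a random-subspace assumption.

**Key words:** Linear programming, interior-point algorithms, predictor-corrector algorithms.

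**AMS subject classification.** Primary: 90C05. Secondary: 90C51.

## 1 Introduction

This paper gives a short proof of the worst-case bound for the predictor-corrector algorithm of Mizuno, Todd and Ye [8, Theorem 1]. After a Newton step, every complementarity product lies below an explicit upper bound, and the sum of the products is known exactly. These two facts locate the new products well enough to analyze both the predictor and the corrector.

For data $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, the primal and dual problems are

$$
\begin{array}{lll}
\text{(P)} & \text{minimize } c^Tx & \text{subject to } Ax=b,\ x\ge 0,\\
\text{(D)} & \text{maximize } b^Ty & \text{subject to } A^Ty+s=c,\ s\ge 0.
\end{array}
$$

Let $\mathcal F^0$ consist of the pairs $(x,s)>0$ that satisfy these constraints for some $y$. The duality gap of a feasible pair is $x^Ts$. Products, quotients, powers and inequalities of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write

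$$\sigma(z):=\Big\|z-\frac{e^Tz}{n}\,e\Big\|$$

for the distance from $z$ to the line spanned by $e$. Thus $\sigma$ is a seminorm, and

$$\sigma(z)\le\|z\|\le e^Tz\qquad\text{if } z\ge0. \tag{1}$$

The central path consists of the pairs in $\mathcal F^0$ with $\sigma(xs)=0$. For $\beta\in(0,1)$ it has the neighborhood

$$\mathcal N_2(\beta):=\{(x,s)\in\mathcal F^0:\ \sigma(xs)\le\beta\,x^Ts/n\}.$$

Kojima, Mizuno and Yoshise [3] and Monteiro and Adler [9] used such neighborhoods to obtain $O(\sqrt n\,t)$-iteration methods with short steps. Sonnevend, Stoer and Zhao [11] followed an adaptive predictor step by several corrector steps, and Mizuno, Todd and Ye [8] showed that one corrector step is enough.

The proof in [8] rescales the Newton direction into two orthogonal projections and bounds the norm of their product by an inequality of Mizuno [6]. It obtains positivity by continuity, which requires an estimate along the whole corrector segment. The textbook proofs of Wright [13, Chapter 5] and, in a self-dual setting, Vanderbei [12] have the same structure; Vanderbei uses an easier product inequality. Mehlhorn and Saxena [5] and Lee and Vempala [4] give elementary treatments of the related short-step method. The former includes an argument of Karrenbauer that avoids scaling by estimating the $\ell_1$ norm of the second-order term.

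These analyses all measure how far the new products are from their linear approximation. We measure instead how far they are from the upper bound given by the arithmetic-geometric mean inequality. This difference is a nonnegative vector with a known sum, so (1) replaces the product inequality. In a predictor step the upper bound is just a multiple of the old vector of products, and this gives a longer guaranteed step than [8].

The ingredients are not new. In scaled form, the upper bound is half of [8, Lemma 1(b)], where it is combined with orthogonality to treat $\ell_\infty$ neighborhoods. The underlying difference-of-squares identity is used for full Newton steps by Jansen, Roos, Terlaky and Vial [2] and by Darvay [1]; see also [10]. Our sign argument for positivity is that of [5, Claim 5]. Our contribution is to show that these facts, both read off from one equation, suffice for the whole predictor-corrector theorem.

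Section 2 proves the only lemma we need, and Section 3 deduces the theorem. The later sections are supplements. Section 4 applies the lemma to wider neighborhoods, Section 5 treats the probabilistic estimates of [8], and Section 6 concludes.

## 2 Preliminaries

Let $(x,s)\in\mathcal F^0$, and put $v:=xs$ and $\mu:=e^Tv/n$. For $\gamma\in[0,1]$, the Newton direction $d(x,s,\gamma)=(d_x,d_s)$ is defined by

$$s\,d_x+x\,d_s=\gamma\mu e-v,\qquad d_x\in\ker A,\qquad d_s\in\operatorname{range}A^T. \tag{2}$$

In particular $d_x^Td_s=0$. The system has $n$ equations on a space of dimension $n$. It is nonsingular, since $s\,d_x+x\,d_s=0$ gives $\sum_j (s_j/x_j)(d_x)_j^2=-d_x^Td_s=0$.

For a step size $\theta$, set

$$x^+:=x+\theta d_x,\qquad s^+:=s+\theta d_s,\qquad v^+:=x^+s^+,\qquad \mu^+:=e^Tv^+/n.$$

The new pair satisfies the equality constraints of (P) and (D). We also define

$$w:=(1-\theta)v+\theta\gamma\mu e,\qquad h:=\frac{(w-v)^2}{4v}\ge0.$$

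By (2) we have $v^+=w+\theta^2d_xd_s$, and therefore

$$e^Tv^+=e^Tw,\qquad\text{that is,}\qquad \mu^+=(1-\theta+\theta\gamma)\mu. \tag{3}$$

**Lemma 1** *Let $(x,s)\in\mathcal F^0$ and $\gamma,\theta\in[0,1]$.*

a) *If $v^+>0$, then $(x^+,s^+)\in\mathcal F^0$. In particular, if $\beta\in(0,1)$, $\mu^+>0$ and $\sigma(v^+)\le\beta\mu^+$, then $(x^+,s^+)\in\mathcal N_2(\beta)$.*

b) *We have $v^+\le w+h$ and*

$$\sigma(v^+)\le\sigma(w+h)+e^Th. \tag{4}$$

**Proof.** By (2), the two numbers $s_jx_j^+$ and $x_js_j^+$ have sum $v_j+w_j>0$. Their product is $v_jv_j^+$.

a) Two numbers with positive sum and positive product are both positive. The hypotheses of the second assertion give $v^+\ge(1-\beta)\mu^+e>0$.

b) The product of two real numbers is at most a quarter of the square of their sum. Hence $v^+\le(v+w)^2/(4v)=w+h$. The vector $w+h-v^+$ is thus nonnegative, and its sum is $e^Th$ by (3). Now (1) and the triangle inequality give (4). □

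## 3 The predictor-corrector algorithm

The algorithm of [8] is the following.

**Algorithm 1** *Start from $(x,s)\in\mathcal N_2(1/4)$ with $x^Ts\le2^t$, where $t>0$. While $x^Ts>2^{-t}$, perform these two steps, each of which updates $(x,s)$.*

*Predictor. Move along $d(x,s,0)$ by the largest step size $\bar\theta$ for which the whole segment traversed lies in $\mathcal N_2(1/2)$.*

*Corrector. Move along $d(x,s,1)$ with step size $1$.*

To be precise, $\bar\theta$ is the supremum of the admissible step sizes, and $\bar\theta\le1$ by (3). If $\bar\theta=1$, the predictor reaches a feasible pair with zero gap and the algorithm stops there. Otherwise $\mu^+>0$ and $\sigma(v^+)\le\mu^+/2$ at $\theta=\bar\theta$, so the supremum is attained by Lemma 1(a).

Let $\theta_n$ be the positive root of $(n+\frac14)\theta^2=1-\theta$. Then

$$1>\theta_n=\frac{2}{1+\sqrt{4n+2}}\ge\frac1{1+\sqrt n}.$$

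**Theorem 1** *In Algorithm 1, every corrector step ends in $\mathcal N_2(1/4)$ and every predictor step has $\bar\theta\ge\theta_n$. The algorithm stops after at most $\lceil(1+\sqrt n)\,t\ln4\rceil=O(\sqrt n\,t)$ iterations.*

**Proof.** Consider a corrector step from a pair in $\mathcal N_2(1/2)$. Here $w=\mu e$ and $\mu^+=\mu$. Also $\|v-\mu e\|\le\mu/2$, so $v\ge\mu e/2$. By (4) and (1),

$$\sigma(v^+)\le\sigma(h)+e^Th\le2e^Th=\sum_j\frac{(v_j-\mu)^2}{2v_j}\le\frac{\|v-\mu e\|^2}{\mu}\le\frac{\mu}{4}.$$

By Lemma 1(a), the step ends in $\mathcal N_2(1/4)$.

Every predictor step therefore starts in $\mathcal N_2(1/4)$. For such a step, $w=(1-\theta)v$, $h=\theta^2v/4$ and $\mu^+=(1-\theta)\mu$. If $0\le\theta\le\theta_n$, then (4) gives

$$\sigma(v^+)\le\Big(1-\theta+\frac{\theta^2}4\Big)\frac\mu4+\frac{n\theta^2\mu}4\le\frac{(1-\theta)\mu}2=\frac{\mu^+}2. \tag{5}$$

Hence $\bar\theta\ge\theta_n$ by Lemma 1(a).

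After $k$ iterations the gap is thus at most $2^t(1-\theta_n)^k\le2^t\exp(-k/(1+\sqrt n))$. This is at most $2^{-t}$ once $k\ge(1+\sqrt n)\,t\ln4$. □

The step size guaranteed in [8] is $8^{-1/4}/\sqrt n$, where $8^{-1/4}<0.6$. Theorem 1 contains this guarantee as well. Indeed, $\sqrt n\,\theta_n$ exceeds $0.67$ at $n=2$ and increases to $1$, while for $n=1$ we have $\sigma\equiv0$ and $\bar\theta=1$.

A variant of the example in [8, Section 2] shows that the limit $1$ cannot be improved. Let $n\ge2$, let $e_n$ be the last coordinate vector, and let $f:=(ne_n-e)/\sqrt{n(n-1)}$, a unit vector orthogonal to $e$. Take

$$v=e-f/4,\qquad x=s=\sqrt v,\qquad A=(x+\sqrt n\,e_n)^T,\qquad b=Ax,\qquad c=s.$$

Then $\mu=1$ and $(x,s)\in\mathcal N_2(1/4)$. The predictor direction is $d_x=(-x+\sqrt n\,e_n)/2$, $d_s=(-x-\sqrt n\,e_n)/2$, and so

$$v^+-\mu^+e=-\frac14\Big(1-\theta+\frac{\theta^2}4+\sqrt{n(n-1)}\,\theta^2\Big)f.$$

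Consequently $\bar\theta$ solves $(\sqrt{n(n-1)}+\frac14)\theta^2=1-\theta$, and $\sqrt n\,\bar\theta\to1$.

## 4 Wider neighborhoods

Lemma 1 also yields [8, Theorem 2]. The calculation in this section is essentially that of [8], without the scaling. Let $\mathcal N$ be either of the sets

$$
\begin{aligned}
\mathcal N_\infty^-(\beta)&:=\{(x,s)\in\mathcal F^0:\ v\ge(1-\beta)\mu e\},\\
\mathcal N_\infty(\beta)&:=\{(x,s)\in\mathcal F^0:\ (1-\beta)\mu e\le v\le(1+\beta)\mu e\}.
\end{aligned}
$$

**Algorithm 2** *Start from $(x,s)\in\mathcal N$ with $x^Ts\le2^t$. While $x^Ts>2^{-t}$, move along $d(x,s,\gamma)$ by the largest step size $\bar\theta$ for which the whole segment traversed lies in $\mathcal N$.*

As before, we stop if a step reaches zero gap.

**Theorem 2** *For constants $\beta,\gamma\in(0,1)$ with $\gamma\le2(1-\beta)$, Algorithm 2 stops after $O(nt)$ iterations.*

**Proof.** Let $0\le\theta\le\min\{1,4\beta\gamma/n\}$. Since $v_j\ge(1-\beta)\mu\ge\gamma\mu/2$,

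$$e^Th=\frac{\theta^2}4\sum_j\Big(\frac{\gamma^2\mu^2}{v_j}-2\gamma\mu+v_j\Big)\le\frac{n\theta^2\mu}4\le\theta\beta\gamma\mu.$$

The vectors $h$ and $w+h-v^+$ are nonnegative and each has sum $e^Th$. Their difference therefore satisfies $|v_j^+-w_j|\le\theta\beta\gamma\mu$. Now

$$v_j^+-\mu^+=(1-\theta)(v_j-\mu)+(v_j^+-w_j).$$

For either sign, then, $\pm(v_j-\mu)\le\beta\mu$ implies $\pm(v_j^+-\mu^+)\le\beta\mu^+$. By Lemma 1(a) the new pair lies in $\mathcal N$. Hence $\bar\theta\ge\min\{1,4\beta\gamma/n\}$, and by (3) each iteration multiplies the gap by $1-(1-\gamma)\bar\theta=1-\Omega(1/n)$. □

## 5 Anticipated behavior

To explain why longer steps may be expected in practice, Mizuno, Todd and Ye study the vectors

$$p:=\sqrt{s/x}\;d_x,\qquad q:=\sqrt{x/s}\;d_s,\qquad r:=p+q=(\gamma\mu e-v)/\sqrt v.$$

Here $pq=d_xd_s$, and $p$ and $q$ are the projections of $r$ on $U:=\ker(A\operatorname{diag}\sqrt{x/s})$ and on $U^\perp$. Their model keeps $r$ fixed and makes $U$ random.

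The next result contains Theorems 4 and 5 of [8]. Their Theorem 4 has $2\rho^2+6.5/n$ in place of $\rho^2+4/n$. The report version of [8] omits its proof because of its length and refers to [7].

**Theorem 3** *Fix a nonzero $r\in R^n$ and put $\rho:=\|r\|_\infty/\|r\|$. Let $U$ be a random subspace of given dimension whose distribution is orthogonally invariant. Let $p$ and $q$ be the projections of $r$ on $U$ and $U^\perp$. Then*

$$\|pq\|\le\frac{\|r\|^2}4\Big(\rho^2+\frac4n\Big)^{1/2}\qquad\text{and}\qquad pq\ge-\frac{\ln n}{n}\,\|r\|^2e$$

*with probability tending to $1$ as $n\to\infty$, uniformly in $r$ and in the dimension of $U$.*

**Proof.** We may assume $\|r\|=1$ and $n\ge2$. Then $z:=p-q$ is a unit vector and $4pq=r^2-z^2$. Write $z=\zeta r+\eta u$, where $\zeta^2+\eta^2=1$, $\eta\ge0$, and $u$ is a unit vector in $r^\perp$. When $\eta=0$, choose $u$ uniformly at random. Orthogonal maps that fix $r$ preserve the distribution of $z$, so $u$ is uniform on the unit sphere of $r^\perp$.

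The Cauchy–Schwarz inequality gives $0\le z_j^2\le r_j^2+u_j^2$. Therefore

$$-u^2\le4pq\le r^2,\qquad\text{and so}\qquad16\|pq\|^2\le\|r\|_4^4+\|u\|_4^4\le\rho^2+\|u\|_4^4. \tag{6}$$

It remains to show that $\|u\|_4^4\le4/n$ and $\|u\|_\infty^2\le4\ln n/n$ with probability tending to $1$.

Realize $u$ as $(g-\alpha r)/\|g-\alpha r\|$, where $g$ is a standard normal vector in $R^n$ and $\alpha:=r^Tg$. For $k\in\{4,\infty\}$ we have $\|r\|_k\le1$, so

$$\|u\|_k\le\frac{\|g\|_k+|\alpha|}{(\|g\|^2-\alpha^2)^{1/2}}.$$

By the law of large numbers, $\|g\|^2/n\to1$ and $\|g\|_4^4/n\to3$ in probability. By the union bound, $\Pr(\|g\|_\infty>\sqrt{3\ln n})\le2n^{-1/2}$. Finally, $\alpha$ is standard normal for every $n$ and $r$, so $|\alpha|/\sqrt{\ln n}\to0$ in probability. Both bounds on $u$ follow, and none of these estimates depends on $r$ or on the dimension of $U$. □

The decomposition of $z$, the two componentwise bounds in (6) and the Gaussian estimate of $\|u\|_\infty$ all have counterparts in [8]. What we add is that the two componentwise bounds together control the Euclidean norm, so $\|pq\|^2$ need not be expanded term by term.

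In a predictor step, $\|r\|^2=n\mu$ and $\rho^2\le5/(4n)$. Whenever the first estimate of Theorem 3 holds, we therefore have $\|d_xd_s\|\le\sqrt n\,\mu$, and

$$\sigma(v^+)\le(1-\theta)\mu/4+\theta^2\sqrt n\,\mu\le\mu^+/2\qquad\text{for }0\le\theta\le8^{-1/2}n^{-1/4}.$$

This gives the step size $\bar\theta\ge8^{-1/2}n^{-1/4}$ of [8, Corollary 1].

## 6 Concluding remarks

The estimates behind Theorem 1 use two properties of the Newton step: the equation $s\,x^++x\,s^+=v+w$ and the known sum $e^Tv^+=e^Tw$. The first gives both positivity and an upper bound on every new product. The second tells us by how much, in total, the products fall short of those bounds.

The example in Section 3 concerns one step, so it gives no lower bound on the length of a complete run. Theorem 3 also concerns one step. As [8] points out, the random-subspace assumptions at different iterations are not consistent with each other, and the theorem does not give an average-case iteration bound.
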